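# Coresets for Multiple $\ell_p$ Regression: The Dependence on the Number of Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Woodruff and Yasuda showed that $\ell_p$ regression with $d$ features and $m$ responses has coresets whose size does not depend on $m$. For $p>2$ their sizes are nearly optimal, but the hard instances have as many responses as rows. We determine how far these sizes can be improved for a given $m$, for fixed $p$ and small $\varepsilon$.

For strong coresets the answer is a staircase. If $p>2$ is not an even integer, $d\gtrsim\log(1/\varepsilon)$, and $m\le d^{p/2}/\varepsilon^p$, then the optimal size is
$$\tilde\Theta\left(\frac{d^{p/2}}{\varepsilon^2}+\max_{1\le k<p/2}\min\left\{md^k,\ \frac{d^{(k+1)/2}m^{1-k/p}}{\varepsilon},\ \frac{d^km^{1-2k/p}}{\varepsilon^2}\right\}\right).$$
For weak coresets, whose exact minimizers must be nearly optimal, the optimal size for every $p>2$ is
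$$\tilde\Theta\left(\min\left\{md,\ dm^{1-2/p}\varepsilon^{-2+2/p},\ d^{p/2}\varepsilon^{1-p}\right\}\right).$$
It is $\tilde\Theta(d\min\{m,\varepsilon^{-1}\})$ for $1<p\le2$ and $\tilde\Theta(d\min\{m,\varepsilon^{-2}\})$ for $p=1$.

The staircase lower bound comes from instances in which queries isolate one moment tensor of the coreset. Our matching upper bounds are existence results. The one for weak coresets uses Brouwer's theorem to go below the $d^{p/2}$ rows needed by a subspace embedding.

## 1 Introduction

An instance of multiple $\ell_p$ regression consists of $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$, with rows $a_i$ and $b_i$. For weights $w\in\mathbb R^n_{\ge0}$ and $X\in\mathbb R^{d\times m}$, let
$$\mathrm{cost}_w(X)=\sum_{i=1}^n w_i\|X^\top a_i-b_i\|_p^p .$$
We omit the subscript when all weights are $1$, and write $\mathsf{OPT}=\min_X\mathrm{cost}(X)$. The *size* of $w$ is its number of nonzero entries.

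**Definition 1.1 (Strong coreset).** The weights $w$ form a strong coreset if $\mathrm{cost}_w(X)=(1\pm\varepsilon)\,\mathrm{cost}(X)$ for all $X$.

**Definition 1.2 (Weak coreset).** The weights $w$ form a weak coreset if every minimizer $\hat X$ of $\mathrm{cost}_w$ has $\mathrm{cost}(\hat X)\le(1+\varepsilon)\mathsf{OPT}$.

Let $\mathsf S_p(d,m,\varepsilon)$ and $\mathsf W_p(d,m,\varepsilon)$ be the least sizes that suffice for every instance under these two definitions. Padding with zero columns shows that both are nondecreasing in $d$ and $m$.

Throughout, $p$ is fixed and $0<\varepsilon\le\varepsilon_0(p)$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $p$. A tilde hides powers of $\log(d/\varepsilon)$.

### 1.1 Between one response and many

For $p>2$, Woodruff and Yasuda [WY24] proved that for all $m$,
$$\mathsf S_p=\tilde O(d^{p/2}\varepsilon^{-p}),\qquad \mathsf W_p=\tilde O(d^{p/2}\varepsilon^{1-p}). \tag{1}$$
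They gave nearly matching lower bounds in which $B$ is a multiple of the identity. They also proved $\mathsf W_p=\tilde O(d/\varepsilon)$ for $1<p<2$, a bound previously known for $p=2$, and $\mathsf W_1=\tilde O(d/\varepsilon^2)$. Their weak coreset lower bound for $p<2$ is $\Omega(d/\varepsilon)$, and it requires a subspace constraint on $X$.

For one response and $p>2$, Lewis weight sampling gives strong coresets of size $\tilde O(d^{p/2}\varepsilon^{-2})$. Li [Li26, Theorem 1.2] recently proved a matching lower bound for subspace embeddings. Taking $B=0$, it gives
$$\mathsf S_p(d,1,\varepsilon)\gtrsim \frac{d^{p/2}}{\varepsilon^{2}\log^{O(1)}(1/\varepsilon)}\qquad\text{for } p>2,\ p\notin2\mathbb Z,\ d\ge C\log(1/\varepsilon). \tag{2}$$

Coresets whose size depends on $m$ have been studied for least squares [BDM13]. In that setting Zhang [Zha26], answering a question of [HMSY25], showed that exact recovery of the optimum takes $(m+1)d$ rows. For $p>2$ we know of no earlier tight bounds between the extremes (1) and (2).

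### 1.2 Strong coresets with $m$ responses

For integers $1\le k<p/2$, define
$$M_k=\min\left\{md^k,\ \frac{d^{(k+1)/2}m^{1-k/p}}{\varepsilon},\ \frac{d^km^{1-2k/p}}{\varepsilon^2}\right\},\qquad M=\max_{1\le k<p/2}M_k .$$

**Theorem 1.3 (Strong coresets).** Let $p>2$ and $m\le d^{p/2}\varepsilon^{-p}$.

1. If $m\ge d^{p/2}$, then $\mathsf S_p(d,m,\varepsilon)\gtrsim M$.
2. $\mathsf S_p(d,m,\varepsilon)\lesssim M+d^{p/2}\varepsilon^{-2}\log^3(d/\varepsilon)$.
3. If $p\notin2\mathbb Z$ and $d\ge C\log(1/\varepsilon)$, then $\mathsf S_p(d,m,\varepsilon)=\tilde\Theta(M+d^{p/2}\varepsilon^{-2})$.

Part 3 follows from the other parts and (2), since $M\le d^{p/2}\varepsilon^{-2}$ when $m\le d^{p/2}$. At the largest allowed $m$ we have $M\asymp d^{p/2}\varepsilon^{-p}$, so (1) is nearly tight from there on. Whenever $M$ dominates the sum in part 2, the size is determined up to a constant factor, including for even $p$.

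For $2<p\le4$, the formula is simply $M=\min\{md,\ dm^{1-2/p}\varepsilon^{-2}\}$. Larger $p$ gives more regimes. For example, $p=5$ and $\varepsilon=d^{-11/2}$ give six:

| $\log_d m$ | Optimal size, up to logarithms |
|---|---|
| $[0,\ 11.5]$ | $d^{5/2}\varepsilon^{-2}$ |
| $[11.5,\ 12.5]$ | $md^2$ |
| $[12.5,\ 15]$ | $d^{3/2}m^{3/5}\varepsilon^{-1}$ |
| $[15,\ 27.5]$ | $md$ |
| $[27.5,\ 30]$ | $dm^{3/5}\varepsilon^{-2}$ |
| $[30,\ \infty)$ | $d^{5/2}\varepsilon^{-5}$ |

#### 1.2.1 Isolating a moment tensor

The hard instance of [WY24] assigns one row to each response and detects missing rows through the linear term of the loss. We assign each response a $k$-dimensional grid of rows. A mixed difference over $2^k$ queries extracts a $k$-linear form in the weight errors on that grid.

The other grids can contribute much more than this form. However, their contribution is exactly homogeneous of degree $p$, so repeating the queries at a second scale cancels it. Littlewood's mixed norm argument [Lit30] then shows that the form is large when many rows are missing. A first-order difference of queries also appears in [Li26].

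#### 1.2.2 Matching the lower bound

We expand the loss around the optimal residual, keeping the terms of degree less than $p/2$. The remainder needs only $\tilde O(d^{p/2}\varepsilon^{-2})$ rows. The term of degree $k$ is a linear function of the weights, and we forbid its largest singular directions. The three quantities in $M_k$ come from the rank, the remaining operator norm, and the Frobenius norm of this linear map.

Rows are removed by iterated partial coloring, as in [RR20, RR26]. Combining partial coloring with moment constraints goes back at least to work on zonoids [Mat96].

### 1.3 Weak coresets with $m$ responses

**Theorem 1.4 (Weak coresets).** For all $d,m\ge1$, we have $W\lesssim\mathsf W_p(d,m,\varepsilon)\le\tilde O(W)$, where
$$W=\begin{cases} d\min\{m,\varepsilon^{-2}\}&p=1,\\ d\min\{m,\varepsilon^{-1}\}&1<p\le2,\\ \min\{md,\ dm^{1-2/p}\varepsilon^{-2+2/p},\ d^{p/2}\varepsilon^{1-p}\}&p>2.\end{cases}$$

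In particular, the bound $\tilde O(d/\varepsilon^2)$ of [WY24] for $p=1$ is nearly optimal, and no subspace constraint is needed for any of these lower bounds.

The main difficulty is to match the middle term for $p>2$. At constant accuracy it is $dm^{1-2/p}$, which can be far too small for a subspace embedding. We therefore control the norm only at the coreset's own minimizer. This is circular: adding rows to control the minimizer changes the minimizer. We resolve the circularity with a continuous form of Carathéodory's theorem and a fixed point argument.

Unlike the weak coresets of [WY24], this construction reads $B$, guarantees only exact minimizers, and comes with no running time bound.

### 1.4 Open directions

For even $p$, the lower bound (2) is unavailable, and Theorem 1.3 leaves a gap when $M$ is small.

**Question 1.5.** What is $\mathsf S_p(d,m,\varepsilon)$ for even $p$ when $M\ll d^{p/2}\varepsilon^{-2}$?

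**Question 1.6.** Can weak coresets of the size in Theorem 1.4 be found in polynomial time?

## 2 Preliminaries

We write $x_j$ for the $j$th column of $X$.

### 2.1 A normal form

The following is the usual change of density by Lewis weights.

**Lemma 2.1.** Let $p>2$. After an affine change of variables and a rescaling, we may write
$$\mathrm{cost}(X)=\sum_i\mu_i\|X^\top a_i+f_i\|_p^p,$$
where $\mu$ is a probability vector, $X=0$ is optimal, $\mathsf{OPT}\in\{0,1\}$, and
$$\|a_i\|_2^2\le2d,\qquad \sum_i\mu_ia_ia_i^\top\succeq I,\qquad\|f_i\|_p^p\le2\,\mathsf{OPT}.$$

*Proof.* Restrict to the row space of $A$, of dimension $r\le d$. We may assume $r\ge1$. Translate a minimizer to $0$, let $f_i$ be its residuals, and scale so that $\mathsf{OPT}\in\{0,1\}$.

Lewis's theorem [Lew78] gives a basis in which $\ell_i=\|a_i\|_2^p$ satisfies $\sum_i\ell_i=r$ and $\sum_i\ell_i^{1-2/p}a_ia_i^\top=I$. Set $\mu_i=(\ell_i/r+\|f_i\|_p^p)/2$, or $\mu_i=\ell_i/r$ if $\mathsf{OPT}=0$. Divide each nonzero row $(a_i,f_i)$ by $\mu_i^{1/p}$, and multiply all $a_i$ by $(2r)^{1/2-1/p}$. The bounds on the $a_i$ follow from $\mu_i\ge\ell_i/(2r)$, and the bound on $f_i$ is immediate. ∎

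We only use that the dimension is at most $d$. Let $\|y\|_\mu=(\sum_i\mu_i|y_i|^p)^{1/p}$. In normal form, Jensen's inequality and the triangle inequality give
$$\|x\|_2\le\|Ax\|_\mu,\qquad \mathsf{OPT}+\sum_j\|Ax_j\|_\mu^p\lesssim\mathrm{cost}(X). \tag{3}$$

### 2.2 Tools from convex geometry

**Theorem 2.2 (Partial coloring [Rot17]).** There is an absolute constant $c_0>0$ with the following property for all large $n$. Let $H\subseteq\mathbb R^n$ be a subspace of codimension at most $c_0n$, let $g$ be a standard Gaussian on $H$, and let $\|\cdot\|$ be a seminorm. Then some $\sigma\in H\cap[-1,1]^n$ has $\|\sigma\|\lesssim\mathbb E\|g\|$ and at least $c_0n$ coordinates equal to $-1$.

This is the subspace version of Rothvoss's theorem, applied to the body $\{\sigma\in H:\|\sigma\|\le2\mathbb E\|g\|\}$, which has Gaussian measure at least $1/2$. We replace $\sigma$ by $-\sigma$ if necessary.

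**Theorem 2.3 ([LT91, §3.3], [Ver18, §9.4]).** Let $v_1,\dots,v_N$ be vectors of Euclidean norm at most $b$.

1. *(Dual Sudakov inequality.)* For $u>0$, the Euclidean unit ball has a $u$-net in the seminorm $\max_i|\langle v_i,\cdot\rangle|$ whose cardinality has logarithm $O(b^2u^{-2}\log 2N)$.
2. *($M^*$ bound.)* For each integer $t\ge1$, there is a linear map $\Gamma$ into $\mathbb R^t$ such that every $z\in\ker\Gamma\cap\mathrm{conv}\{\pm v_i\}$ has $\|z\|_2\lesssim b\sqrt{\log(2N)/t}$.

We also use the standard inequalities of Dudley, Chevet and Khintchine, VC uniform convergence (all in [Ver18]), and the matrix Chernoff bound [Tro12].

## 3 Strong coresets

Let $K=\lceil p/2\rceil-1$. For a large constant $C_1$, set $e_k(n)=0$ if $n\ge C_1md^k$, and otherwise
$$e_k(n)=d^{k/2}m^{1/2-k/p}\min\left\{\frac1{\sqrt n},\frac{\sqrt{md}}n\right\}.$$
The next lemma is proved in Appendix A.

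**Lemma 3.1 (One reduction step).** Let $p>2$. Every instance with $n\ge Cd$ rows has a reweighting of size at most $(1-c_0/2)n$ that preserves all costs up to relative error
$$O\left(\sqrt{\frac{d^{p/2}\log^3(2mn)}n}+\sum_{k=1}^Ke_k(n)\right).$$

*Proof of Theorem 1.3(2).* Let $N_0=C_2(M+d^{p/2}\varepsilon^{-2}\log^3(d/\varepsilon))$. Apply Lemma 3.1 repeatedly, absorbing the weights into the rows, until at most $N_0$ rows remain.

Consider a step with $n=sN_0$ rows, where $s\ge1$. If $M_k=md^k$, then $e_k(n)=0$. Otherwise,
$$e_k(n)\le\varepsilon\sqrt{M_k/n}\le\varepsilon(C_2s)^{-1/2}.$$
Since $\log(2mn)\lesssim\log(d/\varepsilon)+\log(C_2s)$, the first error term is $O(\varepsilon(C_2s)^{-1/4})$. The values of $s$ decrease geometrically, so the errors sum to $O(\varepsilon C_2^{-1/4})$. Taking $C_2$ large finishes the proof. ∎

## 4 Weak coresets

Together with the bounds of [WY24] recalled in Section 1.1, the next two results give the upper bounds in Theorem 1.4. All lemmas in this section are proved in Appendix B.

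**Lemma 4.1.** For every $p\ge1$, $\mathsf W_p(d,m,\varepsilon)\le2md$.

**Theorem 4.2.** If $p>2$ and $m\le d^{p/2}\varepsilon^{1-p}$, then
$$\mathsf W_p(d,m,\varepsilon)\lesssim dm^{1-2/p}\varepsilon^{-2+2/p}\log(d/\varepsilon).$$

It suffices to obtain error $O(\varepsilon)$. By Theorem 1.3(2), we may therefore assume that the instance has $\mathrm{poly}(d/\varepsilon)$ rows. Put it in normal form and discard rows with $\mu_i=0$. If $\mathsf{OPT}=0$, a row basis is a weak coreset, so assume $\mathsf{OPT}=1$.

For the rest of this section, set
$$L=\log(d/\varepsilon),\qquad n=\lceil CLdm^{1-2/p}\varepsilon^{-2+2/p}\rceil.$$
The assumption on $m$ gives $n\ge m$. Write $y_{ij}=\langle a_i,x_j\rangle$. For a nonnegative vector $\omega$ on the rows, define
$$F_\omega(X)=\sum_{i,j}\omega_i|f_{ij}+y_{ij}|^p,\qquad Q_\omega(X)=\sum_{i,j}\omega_i|f_{ij}|^{p-2}y_{ij}^2,\qquad P_\omega(X)=\sum_{i,j}\omega_i|y_{ij}|^p .$$
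The gradient of $F_\omega$ at $0$ is $\nabla_\omega=\sum_i\omega_i\Phi_i$, where the $j$th column of $\Phi_i$ is $p|f_{ij}|^{p-2}f_{ij}a_i$. Thus $\|\Phi_i\|_F\lesssim\sqrt d$ and $\nabla_\mu=0$. The standard scalar estimate for the Bregman divergence of $|\cdot|^p$ [AKPS19] gives
$$D_\omega(X):=F_\omega(X)-F_\omega(0)-\langle\nabla_\omega,X\rangle\asymp Q_\omega(X)+P_\omega(X). \tag{4}$$

### 4.1 Small and large predictions

A random sample controls everything except the large values of $y_{ij}$.

**Lemma 4.3 (Base sample).** There is a probability vector $\pi$ of size at most $n$ such that, for all $x$, $X$ and $\tau\ge0$:

- (a) $\|\nabla_\pi\|_F\lesssim\sqrt{d/n}$;
- (b) $\|x\|_2^p\lesssim\sum_i\pi_i|\langle a_i,x\rangle|^p$;
- (c) $Q_\mu(X)\lesssim Q_\pi(X)+(dL/n)\|X\|_F^2$;
- (d) $\sum_i\mu_i\min\{|\langle a_i,x\rangle|,\tau\}^p\lesssim\sum_i\pi_i|\langle a_i,x\rangle|^p+\tau^{p-2}(dL/n)\|x\|_2^2$.

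A second set of rows controls the large values at one point. That point may depend on the chosen weights in any continuous way.

**Lemma 4.4 (Fixed point).** Let $\omega\mapsto\hat X(\omega)$ be a continuous map on the probability vectors on the rows. There is a probability vector $\omega$ of size at most $5n+1$ such that $\|\nabla_\omega\|_F\lesssim\sqrt{dL/n}$ and, at $X=\hat X(\omega)$,
$$\sum_{i,j}\mu_i(|y_{ij}|-\tau_j)_+^p\le P_\omega(X)+\varepsilon,\qquad\text{where }\ \tau_j=C'\sqrt{dmL/n}\,\|x_j\|_2 .$$

### 4.2 Combining the two sets of rows

*Proof of Theorem 4.2.* Fix $\pi$ from Lemma 4.3, and let $\hat X(\omega)$ minimize $F_{\pi+\omega}$. By (b), these functions are strictly convex and uniformly coercive. The minimizer is therefore unique and continuous in $\omega$.

Choose $\omega$ by Lemma 4.4 and put $X=\hat X(\omega)$. The coreset is $\pi+\omega$, which has size $O(n)$. Set
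$$R=\Big(\sum_j\|x_j\|_2^p\Big)^{1/p},\qquad\zeta=m^{1/2-1/p}\sqrt{dL/n}\le\varepsilon^{1-1/p}.$$
Hölder's inequality gives $\|X\|_F\le m^{1/2-1/p}R$. Using (b), (4), the inequality $F_{\pi+\omega}(X)\le F_{\pi+\omega}(0)$, and the two gradient bounds, we get
$$R^p\lesssim D_{\pi+\omega}(X)\le-\langle\nabla_{\pi+\omega},X\rangle\lesssim\zeta R .$$
Hence $R^p\lesssim\varepsilon$ and $D_{\pi+\omega}(X)\lesssim\varepsilon$.

By (c), $Q_\mu(X)\lesssim\varepsilon+\zeta^2R^2\lesssim\varepsilon$. Next, split each $|y_{ij}|$ at $\tau_j$ and apply (d) and Lemma 4.4:
$$P_\mu(X)\lesssim P_\pi(X)+P_\omega(X)+\varepsilon+\frac{dL}n\sum_j\tau_j^{p-2}\|x_j\|_2^2\lesssim\varepsilon+\zeta^pR^p\lesssim\varepsilon .$$
By (4), $F_\mu(X)-1=D_\mu(X)\lesssim\varepsilon$. ∎

## 5 Lower bounds

The next two theorems are proved in Appendix C.

**Theorem 5.1 (Grid instances).** Let $1\le k<p/2$ be an integer, let $m\ge d^{p/2}$, and put $\eta=\sqrt d\,m^{-1/p}$. Let $r_1,\dots,r_k$ be positive integers with sum at most $d$ and product $t$. If
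$$\varepsilon\le c\,\eta^k\sqrt{r_k}/t,$$
then some instance with $d$ features, $m$ responses and $mt$ rows has no strong coreset of size at most $mt/2$. This holds even if the coreset may use negative weights and an additive constant.

**Theorem 5.2.** For all $p\ge1$ and $d,m\ge1$, $\mathsf W_p(d,m,\varepsilon)\gtrsim W$, with $W$ as in Theorem 1.4.

*Proof of Theorem 1.3(1).* Here $\varepsilon\le\eta\le1$, and $M_k=mt_k$ for
$$t_k=\min\{d^k,\ \sqrt d\,\eta^k/\varepsilon,\ \eta^{2k}/\varepsilon^2\}.$$

First let $k=1$. The middle term is the geometric mean of the other two, so $t_1=\min\{d,\eta^2/\varepsilon^2\}$. If $c\eta\ge\varepsilon$, apply Theorem 5.1 with $r_1=\min\{d,\lfloor(c\eta/\varepsilon)^2\rfloor\}\gtrsim t_1$. Otherwise $t_1\lesssim1$, and we apply it with $r_1=1$ and $m'=\lfloor c^pd^{p/2}\varepsilon^{-p}\rfloor$ responses. This suffices because $d^{p/2}\le m'\le m$ and $m'\gtrsim m$.

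Now let $k\ge2$, and fix a large constant $C\ge k^k$. If $t_k\le Cd$, then $t_k\lesssim t_1$, because also $t_k\le\eta^2/\varepsilon^2$. Otherwise $d\ge k$, and we take
$$r_k=\lfloor d/k\rfloor,\qquad r_1=\dots=r_{k-1}=\left\lfloor\left(\frac{t_k}{Cd}\right)^{1/(k-1)}\right\rfloor .$$
Every $r_h$ lies in $[1,d/k]$, and $t_k\lesssim t\le t_k/C$. Hence $\eta^k\sqrt{r_k}/t\ge C\varepsilon/\sqrt{2k}$, and Theorem 5.1 gives the bound $mt/2\gtrsim M_k$. ∎

## A Proof of the reduction step

We prove Lemma 3.1. Put the instance in normal form and let $I=\{i:\mu_i\le2/n\}$, so that $|I|\ge n/2$. On $\mathbb R^I$, define the seminorm
$$\|\sigma\|_*=\sup_{\mathrm{cost}(X)>0}\frac{\left|\sum_{i\in I}\sigma_i\mu_i\|X^\top a_i+f_i\|_p^p\right|}{\mathrm{cost}(X)} .$$
Multiplying the weight of each row $i\in I$ by $1+\sigma_i$ causes relative error $\|\sigma\|_*$. By Theorem 2.2, it suffices to bound $\mathbb E\|g\|_*$ for a standard Gaussian $g$ on a subspace $H$ of codimension at most $c_0|I|$.

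Expand
$$|f+y|^p=\sum_{k=0}^K\phi_k(f)y^k+\rho(f,y),\qquad\phi_k(f)=\binom pk|f|^{p-k}\operatorname{sgn}(f)^k .$$
The remainder $\rho$ is continuously differentiable and positively homogeneous of degree $p$, and $\rho(f,0)=0$. Since $p/2-1\le K<p-1$, Taylor's theorem and homogeneity give
$$|\partial_y\rho|\lesssim|y|^K(|f|+|y|)^{p-1-K}\le|y|^{p/2-1}(|f|+|y|)^{p/2},\qquad|\partial_f\rho|\lesssim(|f|+|y|)^{p-1}. \tag{5}$$

### A.1 Estimates on the polynomial terms

For $1\le k\le K$, let $T_k:\mathbb R^I\to\mathbb R^{md^k}$ have components
$$T_{kj}\sigma=\sum_{i\in I}\sigma_i\mu_i\phi_k(f_{ij})\,a_i^{\otimes k},\qquad j\in[m].$$
Since $2(p-k)\ge p$, we have $\sum_j\phi_k(f_{ij})^2\lesssim\|f_i\|_p^{2(p-k)}\lesssim1$. Hence $\|T_k\|_F^2\lesssim d^k/n$.

Let $h=\lfloor c_0n/(4K)\rfloor$. Define $H$ by the equation $\sum_{i\in I}\sigma_i\mu_i\|f_i\|_p^p=0$ and by orthogonality to the top $h$ right singular vectors of each $T_k$. Its codimension is at most $1+Kh\le c_0|I|$. On $H$ the term $k=0$ vanishes, and
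$$\|T_k|_H\|_{\mathrm{op}}^2\le\frac{\|T_k\|_F^2}{h+1}\lesssim\frac{d^k}{n^2}.$$
If $n\ge C_1md^k$, then $h\ge\operatorname{rank}T_k$, so $T_k|_H=0$.

Let $Z_{kj}=\sup_{\|x\|_2\le1}|\langle T_{kj}g,x^{\otimes k}\rangle|$. The Frobenius bound gives $\mathbb E\sum_jZ_{kj}^2\lesssim d^k/n$.

For a second estimate, the norm of a $k$-linear form is at most twice its maximum over a product of $1/(2k)$-nets of the sphere. Thus $Z_{kj}$ is at most twice a maximum of $e^{O(d)}$ centered Gaussians, each of variance $O(d^k/n^2)$. This gives $\mathbb E\sum_jZ_{kj}^2\lesssim md^{k+1}/n^2$.

If $\mathsf{OPT}=0$, all $T_k$ vanish. Otherwise $\mathrm{cost}(X)\ge1$, and Hölder's inequality with (3) gives
$$\Big|\sum_j\langle T_{kj}g,x_j^{\otimes k}\rangle\Big|\le\Big(\sum_jZ_{kj}^2\Big)^{1/2}\Big(\sum_j\|x_j\|_2^{2k}\Big)^{1/2}\lesssim\Big(\sum_jZ_{kj}^2\Big)^{1/2}m^{1/2-k/p}\,\mathrm{cost}(X).$$
The term of degree $k$ therefore contributes $O(e_k(n))$ to $\mathbb E\|g\|_*$.

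### A.2 Estimates on the remainder

Fix $v$ with $\|v\|_\mu\le1$. On $\mathcal T=\{x:\|Ax\|_\mu\le1\}$, consider the Gaussian process
$$Y_v(x)=\sum_{i\in I}g_i\mu_i\,\rho(v_i,\langle a_i,x\rangle).$$
By (3), $\mathcal T$ lies in the Euclidean unit ball, so $\|Ax\|_\infty\le\sqrt{2d}$ on $\mathcal T$. The covariance of $g$ is at most the identity. Using (5) and $\mu_i\le2/n$, we obtain
$$\mathbb E\big(Y_v(x)-Y_v(x')\big)^2\lesssim n^{-1}d^{p/2-1}\|A(x-x')\|_\infty^2 .$$

We bound covering numbers in the seminorm $\|A\cdot\|_\infty$ by volume at radii below $1$, and by Theorem 2.3(1) at larger radii. The entropy integral is at most a constant times
$$\int_0^1\sqrt{d\log(C\sqrt d/u)}\,du+\int_1^{\sqrt{2d}}\frac{\sqrt{d\log 2n}}u\,du\lesssim\sqrt d\log^{3/2}(2n).$$
Since $Y_v(0)=0$, the tail form of Dudley's inequality gives, with probability at least $1-2e^{-z^2}$,
$$\sup_{\mathcal T}|Y_v|\lesssim d^{p/4}n^{-1/2}\big(\log^{3/2}(2n)+z\big).$$

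Let $f^{(j)}=(f_{ij})_i$, and let $\bar f^{(j)}=f^{(j)}/\|f^{(j)}\|_\mu$, or $0$ if $f^{(j)}=0$. Take a union bound over $v=s\bar f^{(j)}$ with $j\in[m]$ and $s\in\{0,1/n,\dots,1\}$. By (5) and Hölder's inequality, rounding any $s\in[0,1]$ to this grid changes $Y_v(x)$ by $O(\|g\|_\infty/n)$. Consequently,
$$Y:=\max_j\sup_{s\in[0,1],\,x\in\mathcal T}|Y_{s\bar f^{(j)}}(x)|\qquad\text{satisfies}\qquad\mathbb EY\lesssim\sqrt{d^{p/2}\log^3(2mn)/n}.$$

By homogeneity, the remainder in column $j$ contributes at most $Y\max\{\|f^{(j)}\|_\mu,\|Ax_j\|_\mu\}^p$. By (3), these contributions sum to $O(Y)\,\mathrm{cost}(X)$. Together with Section A.1, this proves Lemma 3.1. ∎

## B Missing proofs for weak coresets

### B.1 The Carathéodory bound

*Proof of Lemma 4.1.* Assume that $A$ has full column rank. For $p>1$ we use the argument given for $p=2$ in [Zha26]. Keep $d$ independent rows at their original weights. At the optimum $X^*$, the gradients of the other rows lie in $\mathbb R^{md}$. By the conic Carathéodory theorem, their sum is a nonnegative combination of at most $md$ of them. The resulting objective is strictly convex and stationary at $X^*$, so $X^*$ is its only minimizer.

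For $p=1$, first perturb the weights generically by factors in $1\pm\varepsilon/4$. This makes the minimizer $X^*$ unique. Indeed, if a column had several minimizers, its cost would be constant on an edge of the arrangement $\{\langle a_i,x\rangle=b_{ij}\}_i$. There are finitely many edges, and the slope on each is a nonzero linear function of the weights.

Uniqueness puts $0$ in the interior of each column's subdifferential. Hence, for each $j$, the rows with zero residual span $\mathbb R^d$. Moreover, there are subgradients $u_{ij}\in[-1,1]$ with $\sum_iw_iu_{ij}a_i=0$ and with $|u_{ij}|<1$ on those rows.

For each $j$, keep $d$ independent rows of zero residual at their current weights. Apply conic Carathéodory to the matrices $w_ia_iu_i^\top$ of the remaining rows. This uses at most $2md$ rows in total, and $0$ remains interior to every subdifferential. Thus $X^*$ is the coreset's only minimizer, and it is $(1+\varepsilon)$-optimal for the original weights. ∎

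### B.2 The base sample

*Proof of Lemma 4.3.* Let $\pi$ be the empirical distribution of $n$ independent draws from $\mu$. We show that each property holds with probability at least $0.9$.

Property (a) follows from $\mathbb E\|\nabla_\pi\|_F^2\lesssim d/n$. Since $n\ge CdL$, the matrix Chernoff bound gives $\sum_i\pi_ia_ia_i^\top\succeq I/2$, which implies (b).

For (c), let $G_i$ be block diagonal with blocks $|f_{ij}|^{p-2}a_ia_i^\top$ for $j\in[m]$. Then $\|G_i\|_{\mathrm{op}}\lesssim d$. Let $\beta$ be a large constant times $dL/n$. Apply the matrix Chernoff bound to $G_i+\beta I$, normalized to have mean $I$. Since $\log(md)\lesssim L$, it gives
$$\sum_i\mu_iG_i+\beta I\preceq2\Big(\sum_i\pi_iG_i+\beta I\Big),$$
which implies (c).

Property (d) comes from a margin bound in the style of [Bar98]. For integers $h\ge1$, let $\lambda_h=2^{-h}\sqrt{2d}$. Theorem 2.3(1) gives a $\lambda_h/4$-net $\mathcal N_h$ of the unit ball in $\|A\cdot\|_\infty$ with $\log|\mathcal N_h|\lesssim4^hL$.

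For a fixed set $E$ of rows, the Chernoff bound gives $\Pr[\mu(E)>2\pi(E)+u]\le e^{-nu/8}$. Apply it with $u=O(4^hL/n)$ to the sets $\{i:|\langle a_i,z\rangle|>3\lambda_h/4\}$, and take a union bound over all $h$ and $z\in\mathcal N_h$. We obtain, for all $x$ and $\lambda>0$,
$$\mu\{i:|\langle a_i,x\rangle|>\lambda\}\le2\pi\{i:|\langle a_i,x\rangle|>\lambda/4\}+O\left(\frac{dL\|x\|_2^2}{n\lambda^2}\right).$$
To see this, scale to $\|x\|_2=1$. The left side vanishes if $\lambda\ge\sqrt{2d}$. Otherwise choose $h$ with $\lambda_h\le\lambda<2\lambda_h$ and use the point of $\mathcal N_h$ nearest to $x$.

Integrating against $p\lambda^{p-1}\,d\lambda$ on $[0,\tau]$ proves (d), because $p>2$. ∎

### B.3 The fixed point

*Proof of Lemma 4.4.* Let $q=p/(p-1)$ and $t=\lceil n/m\rceil$. Apply Theorem 2.3(2) to the $a_i$. This gives a map $\Gamma$ into $\mathbb R^t$ such that vectors in $\ker\Gamma\cap\mathrm{conv}\{\pm a_i\}$ have norm at most $\delta=(C'/2)\sqrt{dmL/n}$. Thus $\tau_j=2\delta\|x_j\|_2$. Apply the same theorem to the $\Phi_i$ to obtain a map $\Gamma'$ into $\mathbb R^n$.

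**Labelled rows.** For a matrix $X$, define
$$u_{ij}(X)=\operatorname{sgn}(y_{ij})(|y_{ij}|-\tau_j)_+^{p-1},\qquad H_j(X)=\sum_i\mu_i(|y_{ij}|-\tau_j)_+^p .$$
The image of $\hat X$ is compact, so the values $u_{ij}$ on this image lie in a bounded interval. Cover that interval by a fine finite grid $\mathcal G$ containing $0$.

Let $\nu_X$ be the distribution of the pair $(i,u)$, where $i\sim\mu$ and $u\in\mathcal G^m$ is obtained by rounding each $u_{ij}(X)$ independently and without bias to an adjacent grid point. Then $\nu_X$ is continuous in $X$. Rounding never crosses $0$, so for a sufficiently fine grid,
$$\mathbb E_{\nu_X}\big[u_jy_{ij}-\tau_j|u_j|\big]=H_j,\qquad\mathbb E_{\nu_X}|u_j|^q\le H_j+\frac{\varepsilon}{pm}. \tag{6}$$

**A continuous choice of sparse weights.** Map each labelled row to
$$\Psi(i,u)=\Big(\Gamma'\Phi_i,\ \big(u_j\Gamma a_i,\ |u_j|,\ |u_j|^q\big)_{j\in[m]}\Big).$$
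The convex hull $\mathcal P$ of these finitely many points has dimension at most $n+m(t+2)\le5n$. Triangulate $\mathcal P$ using only its vertices, and fix one labelled row above each vertex.

Barycentric coordinates then assign to each $\xi\in\mathcal P$ a distribution $\kappa_\xi$ on at most $5n+1$ labelled rows, with $\mathbb E_{\kappa_\xi}\Psi=\xi$. This assignment is continuous. Let $\omega_\xi$ be the marginal of $\kappa_\xi$ on the rows.

The map
$$\xi\longmapsto\mathbb E_{\nu_{\hat X(\omega_\xi)}}\Psi$$
is continuous from $\mathcal P$ to itself, so it has a fixed point by Brouwer's theorem. At that point write $\kappa$, $\omega$, $X=\hat X(\omega)$ and $\nu=\nu_X$. We have $\mathbb E_\kappa\Psi=\mathbb E_\nu\Psi$.

**The guarantees.** First, $\nabla_\omega=\nabla_\omega-\nabla_\mu$ lies in $\ker\Gamma'\cap\mathrm{conv}\{\pm\Phi_i\}$. Its norm is therefore $O(\sqrt{dL/n})$.

Next, fix $j$ and let $\beta=\mathbb E_\kappa|u_j|=\mathbb E_\nu|u_j|$. The vector $\mathbb E_\kappa[u_ja_i]-\mathbb E_\nu[u_ja_i]$ lies in $\ker\Gamma\cap2\beta\,\mathrm{conv}\{\pm a_i\}$, so its norm is at most $2\beta\delta$. Taking its inner product with $x_j$ and using (6) gives
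$$\mathbb E_\kappa[u_jy_{ij}]\ge\mathbb E_\nu[u_jy_{ij}]-\tau_j\beta=H_j .$$
By Young's inequality and $\mathbb E_\kappa|u_j|^q=\mathbb E_\nu|u_j|^q$,
$$H_j\le\frac1q\Big(H_j+\frac\varepsilon{pm}\Big)+\frac1p\sum_i\omega_i|y_{ij}|^p .$$
Hence $H_j\le\sum_i\omega_i|y_{ij}|^p+\varepsilon/m$. Summing over $j$ proves the lemma. ∎

## C Missing proofs for the lower bounds

We use the familiar comparison between random orthogonal and Gaussian matrices [MP81].

**Lemma C.1.** Let $p>2$, $k\le p$ and $J_1,\dots,J_k\subseteq[d]$. There are orthogonal $d\times d$ matrices $U_1,\dots,U_m$ such that, for all $h$ and $x$,
$$\sum_{j=1}^m\|(U_jx)_{J_h}\|_p^p\lesssim\big(1+m|J_h|d^{-p/2}\big)\|x\|_2^p .$$

*Proof.* Let $U_j$ be the orthogonal polar factors of independent standard Gaussian matrices $G_j$. By rotational invariance, $\mathbb E[G_j\mid U_j]=c_dU_j$, where $c_d\asymp\sqrt d$ is the expected average singular value.

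Stack the rows indexed by $J_h$ from all the $G_j$. By Chevet's inequality, the expected $\ell_2\to\ell_p$ norm of this matrix is $O((m|J_h|)^{1/p}+\sqrt d)$. By Jensen's inequality, the same bound divided by $c_d$ holds for the $U_j$. Markov's inequality and a union bound over $h$ finish the proof. ∎

### C.1 Strong coresets

*Proof of Theorem 5.1.*

**The instance.** Choose disjoint sets $J_h\subseteq[d]$ with $|J_h|=r_h$, and take the $U_j$ from Lemma C.1. Index the rows by $j\in[m]$ and $l\in J_1\times\dots\times J_k$, and set
$$a_{j,l}=U_j^\top(e_{l_1}+\dots+e_{l_k}),\qquad b_{j,l}=-e_j .$$
Each element of $J_h$ occurs in $t/r_h$ tuples. Since $md^{-p/2}=\eta^{-p}\ge1$,
$$\|Ax\|_p^p\le k^{p-1}\sum_h\frac t{r_h}\sum_j\|(U_jx)_{J_h}\|_p^p\lesssim t\eta^{-p}\|x\|_2^p . \tag{7}$$
Suppose that $w$ is a strong coreset of size at most $mt/2$. Put $\sigma_{j,l}=w_{j,l}-1$. At least $mt/2$ of these numbers equal $-1$.

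**Choosing signs.** For sign vectors $z_{jh}\in\{\pm1\}^{J_h}$, let
$$V=\sum_{j,l}\sigma_{j,l}\prod_{h=1}^kz_{jh}(l_h).$$
Call the $t/r_k$ rows with given $j$ and $l_k$ a *slice*. Choose the $z_{jh}$ with $h<k$ at random. Then choose each $z_{jk}(l_k)$ so that its slice contributes a nonnegative amount to $V$.

By the multilinear Khintchine inequality, the expected contribution of a slice is at least a constant times the Euclidean norm of $\sigma$ on it. If the slice has $D$ missing rows, this norm is at least $\sqrt D\ge D\sqrt{r_k/t}$. Summing over slices, we can fix signs for which
$$V\gtrsim m\sqrt{tr_k}. \tag{8}$$

**The queries.** Extend each $z_{jh}$ by zeros to $\mathbb R^d$, and let $\alpha_h=\eta/\sqrt{r_h}\le1$. Fix a small constant $0<\gamma\le1/(4k)$. For $s\in\{\gamma,2\gamma\}$ and $\theta\in\{\pm1\}^k$, let $X(s,\theta)$ have columns
$$x_j=s\,U_j^\top\sum_h\theta_h\alpha_hz_{jh}.$$
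Each column has norm $s\eta\sqrt k$. By (7), $\mathrm{cost}(X(s,\theta))\lesssim mt$. The signed error $E(s,\theta)$ of the coreset at this query therefore satisfies
$$|E(s,\theta)|\lesssim\varepsilon mt. \tag{9}$$

Separate the entries where $B$ is nonzero from the others. This gives
$$E(s,\theta)=\sum_{j,l}\sigma_{j,l}\Big(1+s\sum_h\theta_h\alpha_hz_{jh}(l_h)\Big)^p+s^p\,\Xi(\theta)+\Delta,$$
where $\Xi(\theta)$ does not depend on $s$, and $\Delta$ is the optional additive constant.

**Extracting $V$.** Multiply by $\theta_1\cdots\theta_k$ and average over $\theta$, denoting this operation by a hat. The constant $\Delta$ disappears. Substituting $\theta_h\mapsto\theta_hz_{jh}(l_h)$ in each summand gives the exact identity
$$\hat E(s)=\psi(s)V+s^p\hat\Xi,\qquad\psi(s)=\mathbb E_\theta\Big[\theta_1\cdots\theta_k\Big(1+s\sum_h\theta_h\alpha_h\Big)^p\Big].$$
Let $(p)_k=p(p-1)\cdots(p-k+1)>0$, and let $u$ be uniform on $[-1,1]^k$. Applying the fundamental theorem of calculus in each coordinate, we get
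$$\psi(s)=(p)_k\,s^k\Big(\prod_h\alpha_h\Big)\,\mathbb E_u\Big(1+s\sum_hu_h\alpha_h\Big)^{p-k}=(p)_k\,\frac{s^k\eta^k}{\sqrt t}\,(1+O(s)).$$

The two scales now cancel $\hat\Xi$. For $\gamma$ sufficiently small, (8) gives
$$2^p\hat E(\gamma)-\hat E(2\gamma)=(p)_k\frac{\gamma^k\eta^k}{\sqrt t}\big(2^p-2^k+O(\gamma)\big)V\gtrsim m\eta^k\sqrt{r_k}.$$
By (9), the left side is $O(\varepsilon mt)$. Hence $\varepsilon\gtrsim\eta^k\sqrt{r_k}/t$, which contradicts the hypothesis when $c$ is small. ∎

### C.2 Weak coresets

*Proof of Theorem 5.2.* Call an instance *$s$-hard* if every weighting of size at most $s$ has a minimizer of true cost greater than $(1+2\varepsilon)\mathsf{OPT}$. An $s$-hard instance with $r\le d$ features and at most $m$ responses implies
$$\mathsf W_p(d,m,\varepsilon)\ge\tfrac12s\lfloor d/r\rfloor. \tag{10}$$
To see this, take $\lfloor d/r\rfloor$ copies on disjoint features, sharing the same response columns. The objective separates over the copies. A weighting of size at most the right side of (10) keeps at most $s$ rows in at least half of the copies. It therefore has a minimizer with relative excess cost greater than $\varepsilon$.

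**The case $p>2$.** The base instance is a version of the one in [WY24]. For a small constant $c$, set
$$m'=\min\{m,\lfloor cd^{p/2}\varepsilon^{1-p}\rfloor\},\qquad r=\lceil(m'\varepsilon^{p-1}/c)^{2/p}\rceil\le d .$$
Lemma C.1 with $J_1=\{1\}$ gives unit vectors $a_1,\dots,a_{m'}\in\mathbb R^r$ with $\|Ax\|_p^p\le\Lambda\|x\|_2^p$, where $1\le\Lambda\lesssim1+c\varepsilon^{1-p}$. Take $B=I_{m'}$, so that $\mathsf{OPT}\le m'$.

Put $\alpha=(2\Lambda)^{-1/(p-1)}$. For small $c$ and $\varepsilon$, we have $\alpha>8\varepsilon$. At $x_j=\alpha a_j$, column $j$ has cost at most
$$(1-\alpha)^p+\Lambda\alpha^p\le1-\alpha/2 .$$
If row $j$ is missing, then $x_j=0$ minimizes the weighted cost of column $j$ and has true cost $1$. Omitting half the rows thus gives excess cost at least $m'\alpha/4>2\varepsilon\,\mathsf{OPT}$. The instance is $(m'/2)$-hard, and (10) gives
$$\mathsf W_p\gtrsim m'd/r\gtrsim\min\{m'd,\ d(m')^{1-2/p}\varepsilon^{-2+2/p}\}\gtrsim W .$$

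**The case $1\le p\le2$.** Take $n\ge2048$ rows with a single feature $a_i=1$. Draw each column $h\in\{\pm1\}^n$ of $B$ independently, with independent entries of mean $\gamma=8/\sqrt n$. Let $\beta(h)$ be the average of its entries. Call $h$ *bad for $w$* if
$$\beta(h)\ge\gamma/2\qquad\text{and}\qquad\langle w,h\rangle\le0 .$$

Fix $w$ of size at most $s=n/2048$. For unbiased signs, $\langle w,h\rangle\le0$ has probability at least $1/2$. By Pinsker's inequality, the bias changes the distribution on the support of $w$ by at most $\gamma\sqrt{s/2}=1/8$ in total variation. By Chebyshev's inequality, $\beta(h)<\gamma/2$ has probability at most $1/16$. So $h$ is bad with probability at least $5/16$.

The bad sets are homogeneous halfspaces intersected with one fixed set, so they have VC dimension at most $n$. If $m\ge Cn$, uniform convergence gives a matrix $B$ that has at least $m/4$ bad columns for every $w$ of size at most $s$.

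In a bad column, the weighted cost has nonnegative derivative at $0$, so it has a minimizer $x\le0$. The true cost has negative derivative at $0$, so its value at this $x$ is at least $n$. On the other hand:

- for $p=1$, the point $x=1$ has cost $n(1-\beta)$;
- for $1<p\le2$, the point $x=\beta$ has cost at most $n(1-\beta^2)^{p/2}\le n(1-\beta^2/2)$.

Since $\mathsf{OPT}\le mn$, the relative excess is at least $1/\sqrt n$ for $p=1$ and at least $2/n$ for $1<p\le2$. The instance is therefore $s$-hard when $n$ is a small constant times $W/d$, and (10) gives $\mathsf W_p\gtrsim W$.

If this choice of $n$ is below $2048$, then $W\lesssim d$. In that case the instance $A=I_d$, $B=0$, which needs all $d$ rows, gives the bound. ∎
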